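\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{LP Decoding for Symbol-Pair Read Channels:\\ A Counterexample and a Short Proof of Corrected Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horii, Matsushima and Hirasawa (arXiv:1508.01640) gave a linear programming (LP) decoder of binary linear codes for the symbol-pair read channel. Their main theorem states that it corrects $\lceil d_{fp}/2\rceil-1$ pair errors, where $d_{fp}$ is the least fractional pair weight of a nonzero vertex of the fundamental polytope. With this definition the statement is false: a code of length $7$ has $d_{fp}=5$, and the decoder fails on two pair errors. We derive two corrected forms from one short lemma, for every nonzero binary linear code and every pair-error probability $0<p<3/4$. First, the decoder corrects $\lceil d/2\rceil-1$ pair errors when $d$ is a normalized variant of $d_{fp}$. This implies the same guarantee when $d$ is taken over the vertices of the decoder's own polytope, or is the lower bound computed in the original paper. Second, with $d_{fp}$ unchanged, the decoder corrects $\lceil d_{fp}/3\rceil-1$ pair errors, and the constant $1/3$ is best possible.
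\end{abstract}

\section{Introduction}

A storage device may write symbols more finely than its head can read them. Cassuto and Blaum \cite{CB} modeled this situation by the \textit{symbol-pair read channel}, whose outputs are noisy copies of overlapping pairs of adjacent symbols. A decoder for this channel is judged by the number of corrupted pairs that it tolerates.

Several such decoders are known. Yaakobi et al.\ \cite{YBS} treated cyclic codes, and Takita et al.\ \cite{THM} gave a syndrome decoder. Horii, Matsushima and Hirasawa \cite{HMH} adapted the LP decoder of Feldman et al.\ \cite{FWK}. They defined the \textit{fractional pair distance} $d_{fp}$ and stated that their decoder corrects $\lceil d_{fp}/2\rceil-1$ pair errors \cite[Theorem 3]{HMH}.\footnote{All references are to the arXiv text. The abstract of the journal version \cite{HMH2} announces the same bound. We have not seen the body of that version and make no claim about its definitions.} Their argument has three parts: a reduction to the all-zeros codeword through three lemmas, a case analysis of the vertices of the LP, and an expansion of the log-likelihood cost.

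This paper looks for a simpler proof. The theorem cannot be proved as printed, because it is false. We show the following for the channel and decoder of \cite{HMH}.
\begin{itemize}
\item The decoder corrects $\lceil d_{mfp}/2\rceil-1$ pair errors, where $d_{mfp}$ is a normalized variant of $d_{fp}$. It also corrects $\lceil d_{fp}/3\rceil-1$ pair errors (Theorem \ref{main}).
\item The first guarantee contains the one that the argument of \cite{HMH} yields once its faulty vertex lemma is removed. It also applies to the lower bound that \cite{HMH} computes for low-density parity-check (LDPC) codes (Theorem \ref{compare}).
\item For every $t\ge2$ there is a code with $d_{fp}=3t-1$ on which the decoder fails with $t$ pair errors. Hence the printed theorem is false, and $1/3$ cannot be increased (Theorem \ref{counter}).
\end{itemize}
All three parts of the original argument are replaced by Lemma \ref{key}, which uses only that the probability of an outcome is at most the probability of an event containing it.

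The method builds on the analysis of the binary symmetric channel. The reflection of the fundamental polytope at a codeword, and the comparison of erroneous with correct positions, come from \cite{FWK}. Normalizing by the largest coordinate is the idea of the max-fractional weight \cite{Feldman,VK}. Fractional solutions of joint LP decoders for channels with memory are studied in \cite{TS,KP}. Pseudocodewords with a few heavy and many light coordinates, as in our example, appear for instance in \cite[Lemma 3.4]{ZSF}. No result of these papers is assumed below.

Section II fixes the notation and Section III recalls the decoder. Section IV contains the guarantees and the counterexamples, and Section V concludes.

\section{Preliminaries}

Let $\Sigma=\{0,1\}$, and let $\C\subset\Sigma^n$ be a nonzero binary linear code with parity-check matrix $H$. Indices lie in $\{0,\ldots,n-1\}$ and are read modulo $n$. Let $\C_j\subset\Sigma^n$ consist of the words satisfying the $j$th row of $H$. The fundamental polytope is
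\[
 \Q=\bigcap_j\conv(\C_j)\subset[0,1]^n .
\]
Its binary points are exactly the codewords. For $\bm z\in[0,1]^n$ put
\[
 w_i(\bm z)=\max\{z_i,z_{i+1}\},\qquad
 W_{fp}(\bm z)=\sum_i w_i(\bm z),\qquad
 \|\bm z\|=\max_i z_i .
\]
On binary words, the fractional pair weight $W_{fp}$ is the usual pair weight.

A word $\bm c$ has the pair vector $\pi(\bm c)=((c_i,c_{i+1}))_i$. When $\bm c$ is sent, the channel returns $\bm y=(y_i)_i\in(\Sigma^2)^n$. Independently for each $i$, the pair $y_i$ equals $(c_i,c_{i+1})$ with probability $1-p$ and takes each other value with probability $p/3$. We assume $0<p<3/4$ throughout. The set of pair errors is
\[
 \E=\{i: y_i\neq(c_i,c_{i+1})\}.
\]

\section{LP decoding for symbol-pair read channel}

The feasible region $\Pp$ of the LP in \cite{HMH} consists of all $(\bm x,\bm\tau)$ such that $\bm x\in\Q$ and each $\tau_i$ is a probability distribution on $\Sigma^2$ whose two bits have means $x_i$ and $x_{i+1}$:
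\[
 \tau_i(1,0)+\tau_i(1,1)=x_i,\qquad \tau_i(0,1)+\tau_i(1,1)=x_{i+1}.
\]
For binary $\bm x$, these equations force $\tau_i$ to be the point mass at $(x_i,x_{i+1})$. We denote this sequence of point masses by $T(\bm x)$.

The decoder minimizes over $\Pp$ the cost
\[
 -\sum_i\sum_{s\in\Sigma^2}\tau_i(s)\ln p(y_i\mid s)
 =n\ln\frac3p-S(\bm\tau)\ln\frac{3(1-p)}p,
 \qquad\text{where}\quad S(\bm\tau)=\sum_i\tau_i(y_i).
\]
It outputs the optimal $\bm x$ if that vector is binary, and declares an error otherwise. Since $p<3/4$, the decoder maximizes the \textit{score} $S$. The transmitted codeword has score $n-|\E|$.

We say that decoding \textit{fails} if $(\bm c,T(\bm c))$ is not the unique optimum, so a tie counts as a failure, as in \cite{HMH}. The decoder \textit{corrects $t$ pair errors} if it never fails when $|\E|\le t$, whichever codeword is sent.

\section{Analysis of LP decoding for symbol-pair read channel}

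\subsection{Fractional Pair Distance}

\begin{definition}
The fractional pair distance \cite[Definition 1]{HMH} and the \textit{max-fractional pair distance} are
\[
 d_{fp}=\min\{W_{fp}(\bm v):\bm v\neq\bm0\text{ is a vertex of }\Q\},
 \qquad
 d_{mfp}=\inf_{\bm z\in\Q\setminus\{\bm0\}}\frac{W_{fp}(\bm z)}{\|\bm z\|}.
\]
\end{definition}

\begin{theorem}\label{main}
For every nonzero binary linear code, every parity-check matrix of it and every $0<p<3/4$, the LP decoder corrects
\begin{itemize}
\item[(a)] $\lceil d_{mfp}/2\rceil-1$ pair errors, and
\item[(b)] $\lceil d_{fp}/3\rceil-1$ pair errors.
\end{itemize}
\end{theorem}

Both parts follow from one inequality.

\begin{lemma}\label{key}
If decoding fails, then some nonzero $\bm z\in\Q$ satisfies
\begin{equation}\label{ineq}
 \sum_{i\notin\E}w_i(\bm z)\le|\E|\,\|\bm z\|.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $(\bm x,\bm\tau)\in\Pp$ with $\bm x\ne\bm c$ and $S(\bm\tau)\ge n-|\E|$, and put $z_k=|x_k-c_k|$. The map $\bm x\mapsto\bm z$ is affine on $[0,1]^n$. On binary words it adds $\bm c$ modulo $2$, so it permutes each $\C_j$. Hence $\bm z\in\Q\setminus\{\bm0\}$.

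Under $\tau_i$, the bit at position $k\in\{i,i+1\}$ differs from $c_k$ with probability $z_k$. If $i\notin\E$, both bits of $y_i$ agree with $\bm c$, so $\tau_i(y_i)\le1-w_i(\bm z)$. If $i\in\E$, some bit of $y_i$ differs from $\bm c$, so $\tau_i(y_i)\le\|\bm z\|$. Summing over $i$ gives
\[
 n-|\E|\le S(\bm\tau)\le n-|\E|-\sum_{i\notin\E}w_i(\bm z)+|\E|\,\|\bm z\|,
\]
which is (\ref{ineq}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Suppose that decoding fails with $t=|\E|$ errors, and take $\bm z$ from Lemma \ref{key}. It suffices to show that $d_{mfp}\le2t$ and $d_{fp}\le3t$.

(a) Each of the $t$ terms $w_i(\bm z)$ with $i\in\E$ is at most $\|\bm z\|$. Adding them to (\ref{ineq}) gives $W_{fp}(\bm z)\le2t\|\bm z\|$.

(b) The linear function $L(\bm u)=\sum_{i\notin\E}(u_i+u_{i+1})$ satisfies $L(\bm z)\le2t\|\bm z\|$ by (\ref{ineq}). If $d_{fp}>3t$, then every nonzero vertex $\bm v$ of $\Q$ satisfies
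\[
 L(\bm v)\ge W_{fp}(\bm v)-t>2t\ge2t\|\bm v\|.
\]
Write $\bm z$ as a convex combination of vertices. Some nonzero vertex has positive weight, so linearity of $L$ and convexity of the norm give $L(\bm z)>2t\|\bm z\|$. This is a contradiction.
\end{IEEEproof}

\subsection{Lower Bounds on the Max-Fractional Pair Distance}

We now relate Theorem \ref{main}(a) to two quantities that arise in \cite{HMH}. The first is taken over the vertices of the polytope on which the decoder optimizes:
\[
 d_{\Pp}=\min\Bigl\{\sum_i\bigl(1-\sigma_i(0,0)\bigr):(\bm v,\bm\sigma)\text{ is a vertex of }\Pp,\ \bm v\neq\bm0\Bigr\}.
\]
The cost computation in \cite{HMH}, taken without its vertex lemma, gives the radius $\lceil d_{\Pp}/2\rceil-1$. The second quantity, $d_{\mathcal F}$, is the minimum of $W_{fp}$ over the facets of $\Q$ that do not contain $\bm0$. This is the lower bound on $d_{fp}$ computed in \cite[Section IV-C]{HMH}.

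\begin{theorem}\label{compare}
We have $d_{mfp}\ge d_{\Pp}$ and $d_{mfp}\ge d_{\mathcal F}$. Thus the LP decoder corrects $\lceil d/2\rceil-1$ pair errors for $d=d_{\Pp}$ and for $d=d_{\mathcal F}$.
\end{theorem}

\begin{IEEEproof}
Fix $\bm z\in\Q\setminus\{\bm0\}$. Let $\tau_i$ put mass $1-w_i(\bm z)$ on $(0,0)$ and mass $\min\{z_i,z_{i+1}\}$ on $(1,1)$. Put the remaining mass on $(1,0)$ if $z_i\ge z_{i+1}$, and on $(0,1)$ otherwise. Then $(\bm z,\bm\tau)\in\Pp$. Write this point as a convex combination of vertices $(\bm v,\bm\sigma)$, and let $\mu$ be the total weight of those with $\bm v\neq\bm0$. Then $\|\bm z\|\le\mu$, and
\[
 W_{fp}(\bm z)=\sum_i\bigl(1-\tau_i(0,0)\bigr)\ge\mu\,d_{\Pp}\ge\|\bm z\|\,d_{\Pp}.
\]

Next let $\bm z'$ be the last point of $\Q$ on the ray from $\bm0$ through $\bm z$. Within its linear span, $\Q$ is defined by its facet inequalities. Those that are tight at $\bm0$ hold along the whole ray, so $\bm z'$ lies on a facet not containing $\bm0$. Therefore
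\[
 W_{fp}(\bm z)/\|\bm z\|=W_{fp}(\bm z')/\|\bm z'\|\ge W_{fp}(\bm z')\ge d_{\mathcal F}.
\]
\end{IEEEproof}

Since $1-\sigma_i(0,0)\ge w_i(\bm v)$, the guarantee also holds when $d$ is the minimum of $W_{fp}(\bm v)$ over the vertices of $\Pp$ with $\bm v\neq\bm0$. The vertex lemma \cite[Lemma 1]{HMH} asserts that every such $\bm v$ is a vertex of $\Q$. For any $H$ for which this is true, we get $d_{mfp}\ge d_{fp}$, and Theorem \ref{main}(a) gives the printed theorem in full.

\subsection{Counterexamples}

\begin{theorem}\label{counter}
Let $t\ge2$ and $\ell\in\{3t,3t+1\}$. There is a code of length $n=t-1+\ell$, with a cycle-free Tanner graph and $d_{fp}=\ell-1$, on which decoding fails for a pattern of $t$ pair errors. If $\ell=3t$, then no optimal $\bm x$ is binary, so the decoder declares an error however ties are broken.
\end{theorem}

\begin{IEEEproof}
Label the first $t-1$ positions $D$, and label the remaining $\ell$ positions $A,B,C,A,B,C,\ldots$ in turn. Within each of the four classes, join successive members by checks of weight two. Add one check of weight four on the first members of the classes. The Tanner graph is a tree.

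The codewords are the indicator vectors of unions of an even number of classes. A point lies in $\Q$ exactly when it is constant on each class and its four values lie in the convex hull of the even-weight words of length four. Hence $\Q=\conv(\C)$, and $d_{fp}$ is the least pair weight of a nonzero codeword. The seven weights are listed in the Appendix, and their minimum is $\ell-1$.

Let $\bm e$ be the indicator vector of $D$, and let $\bar{\bm e}$ be its complement. Send $\bm0$ and receive $\bm y=\pi(\bm e)$. This has exactly $t$ pair errors, so $\bm0$ has score $n-t$. Put
\[
 \bm x=\tfrac34\bm e+\tfrac14\bar{\bm e},\qquad
 \bm\tau=\tfrac34T(\bm e)+\tfrac14T(\bar{\bm e}).
\]
The vector $\bm x$ is the average of the four codewords with supports $\emptyset$, $D\cup A$, $D\cup B$ and $D\cup C$. The marginal equations hold by linearity, so $(\bm x,\bm\tau)\in\Pp$. Its score is $3n/4$. Since $n\le4t$, this is at least $n-t$, and decoding fails.

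If $\ell=3t$, then $n=4t-1$ and $3n/4>n-t$. By the triangle inequality, the pair vector of a nonzero codeword differs from $\bm y$ in at least $(3t-1)-t>t$ places. Thus every codeword has score at most $n-t$, and none is optimal.
\end{IEEEproof}

For $\ell=3t$ we have $t\le\lceil d_{fp}/2\rceil-1$, which contradicts \cite[Theorem 3]{HMH}. We also have $\lceil d_{fp}/3\rceil-1=t-1$, so Theorem \ref{main}(b) is exact for these codes, and letting $t$ grow shows that $1/3$ cannot be increased. The case $\ell=3t+1$ shows that, with ties counted as failures, the sufficient condition $d_{fp}>3t$ cannot be weakened to $d_{fp}\ge3t$ for any $t\ge2$.

The smallest member of the family has $t=2$, $n=7$ and
\[
 H=\begin{pmatrix}
 1&1&1&1&0&0&0\\
 0&1&0&0&1&0&0\\
 0&0&1&0&0&1&0\\
 0&0&0&1&0&0&1
 \end{pmatrix}.
\]
Here $d_{fp}=5$. When $\bm0$ is sent and $(10,00,00,00,00,00,01)$ is received, $\bm0$ has score $5$. The feasible point above, with $\bm x=\frac14(3,1,1,1,1,1,1)$, has score $21/4$.

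These codes also locate the error in \cite{HMH}. For $\ell=3t$, an optimal vertex of $\Pp$ has fractional $\bm x$, while every vertex of $\Q$ is binary. So the vertex lemma is false, as is the remark in \cite[Section III]{HMH} that the LP is exact for cycle-free codes. Cases a-2) and b-1) of \cite[Appendix B]{HMH} count four independent tight constraints at a position where there are five: two vanishing entries of $\tau_i$, the normalization and the two marginal equations. Together these impose $x_i=x_{i+1}$ or $x_i+x_{i+1}=1$, which need not be constraints of $\Q$. The maximum-likelihood certificate property \cite[Theorem 1]{HMH} is not affected.

\section{Conclusion}

The single inequality (\ref{ineq}) gives two guarantees for the LP decoder of \cite{HMH}. The radius $\lceil d/2\rceil-1$ is valid for $d=d_{mfp}$, $d_{\Pp}$ and $d_{\mathcal F}$, and hence for the values that \cite{HMH} computes for LDPC codes. It is not valid in general for $d=d_{fp}$, where the best universal radius has the constant $1/3$.

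Our counterexamples use checks of weight two and variable nodes of small degree. We do not know whether a constant larger than $1/3$ holds for regular LDPC codes of variable degree at least three.

\appendix[Pair weights in Theorem \ref{counter}]

A nonconstant binary word has pair weight equal to its Hamming weight plus its number of cyclic runs of ones. The label sequence is $D^{t-1}(ABC)^t$ for $\ell=3t$, and $D^{t-1}(ABC)^tA$ for $\ell=3t+1$. The entries below have the form (Hamming weight) $+$ (runs).
\[
\begin{array}{c|l|l}
 \text{support}&\ell=3t&\ell=3t+1\\ \hline
 D\cup A&(2t-1)+t=3t-1&2t+t=3t\\
 D\cup B&(2t-1)+(t+1)=3t&(2t-1)+(t+1)=3t\\
 D\cup C&(2t-1)+t=3t-1&(2t-1)+(t+1)=3t\\
 A\cup B&2t+t=3t&(2t+1)+(t+1)=3t+2\\
 A\cup C&2t+(t+1)=3t+1&(2t+1)+(t+1)=3t+2\\
 B\cup C&2t+t=3t&2t+t=3t
\end{array}
\]
The remaining nonzero codeword is the all-ones word, of pair weight $n\ge\ell$. In both cases the minimum is $\ell-1$.

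\end{document}
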